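\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,times,enumerate}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diff}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\Cs}{C_{\rm s}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Asymptotically optimal clocks in optimal execution]{Asymptotically optimal exogenous clocks in execution with multiplicative price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

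\begin{abstract}
An agent sells a position under multiplicative price impact, starting from a price below the selling barrier, and may trade only at the dates of a clock independent of the price. We prove that, as the trading rate $\gamma$ tends to infinity, no such clock of mean rate $\gamma$ loses asymptotically less than one half of what the Poisson clock loses against continuous trading. The clock may have any law and may be announced in advance. The regular grid attains the bound, and any clock that attains it has asymptotically equal gaps. We also find the sharp asymptotics of the smallest loss achievable with $N$ dates in total.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much an agent who liquidates a position can gain from a better choice of trading times. In the multiplicative impact model of Guo and Zervos \cite{GZ}, trading is continuous and it is optimal to sell whenever the price reaches a barrier $F$. Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} allowed trading only at the arrivals of a Poisson process of rate $\gamma$. They computed the value $u_\gamma$ and showed that it converges to the value $u_\infty$ of continuous trading. For initial prices below $F$, an expansion of their formula gives
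\begin{equation}\label{intro1}
u_\infty-u_\gamma\sim\frac{\kappa}{2\gamma}\,u_\infty,\qquad\gamma\to\infty,
\end{equation}
with an explicit constant $\kappa$. The Poisson clock is put forward in \cite{HMP} both as an instrument for the trader and as a tractable substitute for fixed dates. We determine how far \eqref{intro1} can be improved by replacing it with any other clock that is independent of the price.

Earlier work evaluates a given clock. For optimal stopping, Dupuis and Wang treated Poisson dates in \cite{DW02} and the regular grid in \cite{DW05}. The latter paper is the closest to ours: it gives the first-order loss of the grid for one-dimensional diffusions. Continuity corrections for the grid go back to Chernoff \cite{Ch}; see also Howison \cite{Ho} and Lai, Yao and AitSahlia \cite{LYA}. Renewal dates are studied by Menaldi and Robin \cite{MR}. More recently, Saarinen and Taipale \cite{ST} proved that Erlang dates approximate the grid, and Lange and Ralph \cite{LR} characterised the high-intensity limit of Poisson stopping. Lower bounds over whole classes of schedules are known for discrete hedging, see Fukasawa \cite{Fu} and Rosenbaum and Tankov \cite{RT}, where the error is a sum of contributions from separate gaps. We know of no sharp bound over all schedules for optimal execution or optimal stopping.

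Our results concern selling strategies, initial prices below $F$, and clocks independent of the price. No renewal or stationarity assumption is made, and the agent may know all the dates from the start. Theorem \ref{main} shows that clocks of mean rate at most $\gamma$ lose at least $(\kappa/4+o(1))u_\infty/\gamma$, which is half of \eqref{intro1}. The regular grid attains this bound, in agreement with \cite{DW05}. The new statements are that nothing does better, and that only clocks with asymptotically equal gaps do as well. Theorem \ref{budget} replaces the rate by a budget of $N$ dates. The smallest loss is then asymptotic to $(\int_0^\infty\sqrt{w(t)}\,\diff t)^2/(4N)$, where $w$ is a multiple of the expected discounted selling rate under continuous trading.

The difficulty is that the loss is not a sum of functions of the individual gaps. An agent who sees a long gap coming lowers the barrier beforehand, and this makes irregular schedules cheaper than their squared gaps suggest (Remark \ref{nojensen}). We handle the interaction by finding a functional of the value function that satisfies a sharp inequality at each step of dynamic programming. It is a storage function in the sense of Willems \cite{Wi}. As in the S-procedure of control theory, we add multiples of the complementarity relations to reduce the inequality to a quadratic form. The Wiener--Hopf factorisation of the Gaussian random walk makes this form explicit, and all the numerical bounds needed involve only $\pi$, square roots and Chernoff's constant.

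Section \ref{model} formulates the problem for a general clock, reduces it to optimal stopping and derives \eqref{intro1}. Section \ref{results} states the one-step inequality and its consequences, and proves the two theorems. The proofs of the technical results are collected in the Appendix.

\section{Market impact model with a general clock}\label{model}

Let $W$ be a standard Brownian motion. The unaffected price satisfies
\[
\diff X_t=\mu X_t\,\diff t+\sigma X_t\,\diff W_t,\qquad X_0=x>0,
\]
and after $l$ shares have been sold the market price is $X_t\e^{-\lambda l}$. The agent starts with $y>0$ shares, pays $\Cs>0$ per share sold, and discounts at rate $\delta$. We assume that $\sigma,\lambda>0$ and $\delta>\mu>0$. Let $n>1$ be the positive root of $\frac12\sigma^2n(n-1)+\mu n=\delta$, and put
\[
\eta:=\delta-\mu,\qquad F:=\frac{n\Cs}{n-1},\qquad \kappa:=\delta-n\mu=\tfrac12\sigma^2n(n-1).
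\]
Note that $\eta F-\delta\Cs=\kappa(F-\Cs)$.

A \emph{schedule} is a deterministic locally finite set $S\subset[0,\infty)$, and its elements are called \emph{dates}. A \emph{clock} is a random schedule $\T$ independent of $W$. A strategy for $\T$ is a non-decreasing right-continuous process $\xi$, with $\xi_{0-}=0$ and $\xi\le y$, which increases only at the dates of $\T$ and is adapted to the filtration generated by $W$ and the whole of $\T$. The value of the clock is
\begin{equation}\label{value}
u_\T(x,y):=\sup_\xi\E\biggl[\sum_{t\in\T}\e^{-\delta t}\int_{\xi_{t-}}^{\xi_t}\bigl(X_t\e^{-\lambda l}-\Cs\bigr)\diff l\biggr].
\end{equation}
This is the criterion used in \cite{HMP} for selling strategies. Unlike there, future dates are revealed and complete liquidation is not required. Both changes can only increase the value, so our lower bounds on the loss also hold without them.

\subsection{Reduction to a single share}

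For a schedule $S$, let $V_S(x)$ be the supremum of $\E[\e^{-\delta\tau}(X_\tau-\Cs)]$ over stopping times with values in $S\cup\{\infty\}$, the reward being zero on $\{\tau=\infty\}$. Write $V_S(t,x)$ for the same problem started at a date $t$ and discounted to that date. Since $\e^{-\delta t}X_t\to0$ and $\E\sup_t\e^{-\delta t}X_t<\infty$, it is optimal to stop at the first date at which $V_S(t,X_t)=X_t-\Cs$.

If all stopping times are allowed, it is classical that $H:=\inf\{t:X_t\ge F\}$ is optimal, with value
\[
V(x)=(F-\Cs)(x/F)^n\quad\text{for }x<F,\qquad V(x)=x-\Cs\quad\text{for }x\ge F.
\]
The value of continuous trading found in \cite{GZ} is $u_\infty(x,y)=\int_0^yV(x\e^{-\lambda l})\,\diff l$. The next lemma is the usual link between monotone control and stopping; compare \cite{BK}.

\begin{lemma}\label{shares}
For every clock, $u_\T(x,y)\le\E\int_0^yV_\T(x\e^{-\lambda l})\,\diff l$. Equality holds if $\T$ is deterministic.
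\end{lemma}

\begin{proof}
With $\tau_l:=\inf\{t:\xi_t>l\}$, the sum in \eqref{value} equals $\int_0^y\e^{-\delta\tau_l}(X_{\tau_l}\e^{-\lambda l}-\Cs)\,\diff l$. Conditioning on $\T$ gives the inequality. For a schedule $S$, the function $V_S(t,x)-x$ is non-increasing in $x$, because $\e^{-\delta t}X_t$ is a supermartingale. The optimal times $\tau_l$ for the initial prices $x\e^{-\lambda l}$ are therefore non-decreasing in $l$, and $\xi_t:=\int_0^y1_{\{\tau_l\le t\}}\diff l$ gives equality.
\end{proof}

Let $t^+$ denote the first date of $S$ in $[t,\infty)$, or $\infty$ if there is none. We call $H^+$ the \emph{delay rule}. If $0\in S$, it loses nothing for $x\ge F$, and for $x<F$ the strong Markov property gives
\begin{equation}\label{delay}
V(x)-\E\bigl[\e^{-\delta H^+}(X_{H^+}-\Cs)\bigr]\le F\,\E\bigl[\e^{-\delta H}\bigl(1-\e^{-\eta(H^+-H)}\bigr);H<\infty\bigr].
\end{equation}
In particular, if $t^+-t\le h$ for all $t$, then $0\le V-V_S(t,\cdot)\le\eta Fh$ at every date $t$.

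\subsection{The Poisson benchmark}

By \cite[Proposition 3.2 and Theorem 3.7]{HMP}, the value for a Poisson clock whose future dates are unknown is
\[
u_\gamma(x,y)=\frac{F_\gamma-\Cs}{F_\gamma^n}\,\frac{(1-\e^{-\lambda ny})x^n}{\lambda n},\qquad x<F_\gamma.
\]
Here, if $-m$ is the negative root of $\frac12\sigma^2l(l-1)+\mu l=\delta+\gamma$,
\[
F_\gamma=\Cs\,\frac{\frac\delta n+\frac{\gamma(\sigma^2/2-\mu)}{\delta+\gamma}+\frac\delta m}{\frac\delta n-\frac{\gamma\mu}{\eta+\gamma}+\frac{\eta(\delta+\gamma)}{(\eta+\gamma)m}}.
\]

\begin{proposition}\label{poisson}
If $x<F$, then $\gamma(u_\infty-u_\gamma)(x,y)\to\frac\kappa2u_\infty(x,y)$ as $\gamma\to\infty$.
\end{proposition}

\begin{proof}
We have $m^2\sim2\gamma/\sigma^2$ and $\delta/n-\eta/(n-1)=-\sigma^2/2$. Hence
\[
F_\gamma=\Cs\,\frac{\sigma^2n/2+\delta/m}{\sigma^2(n-1)/2+\eta/m}+O(\gamma^{-1})=F\Bigl(1-\frac1m\Bigr)+O(\gamma^{-1}).
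\]
The function $a\mapsto(a-\Cs)a^{-n}$ is maximal at $F$, and its value at $F(1-\varepsilon)$ is $1-\frac12n(n-1)\varepsilon^2+O(\varepsilon^3)$ times the maximum. The relative loss is thus asymptotic to $n(n-1)\sigma^2/(4\gamma)=\kappa/(2\gamma)$.
\end{proof}

\section{Lower bounds and optimal clocks}\label{results}

When dates are frequent, the loss arises close to the barrier. We first study a parameter-free stopping problem that describes this region, then transfer the result to a single share, and finally integrate over the shares. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The local problem on the regular grid}

Let $Z$ be a standard Brownian motion with semigroup $(P_t)$, and write $z^-:=\max\{-z,0\}$. In the local problem, stopping at $z$ costs $(z^-)^2$ and time spent above zero costs one per unit. If the minimal cost is written as $(z^-)^2-v(z)$, dynamic programming across a gap of length $\Delta$ replaces $v$ by
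\[
\B_\Delta v:=\max\{P_\Delta v-\Delta,0\}.
\]
A similar alternation of diffusion and cutting is used for free boundary problems in \cite{CDGP}. We write $\ip fg:=\int_\R fg\,\diff z$ and $\|f\|^2:=\ip ff$. Let $\beta:=-\zeta(1/2)/\sqrt{2\pi}=0.5825\ldots$ be the constant of Chernoff \cite{Ch}. The following lemma collects facts about the unit grid, all of them consequences of classical fluctuation theory.

\begin{lemma}\label{profile}
There is a convex non-increasing function $v_*$ with $\B_1v_*=v_*$ such that, with
\[
p:=-v_*',\qquad r_*:=v_*-(P_1v_*-1),\qquad\nu:=r_*',\qquad D(z):=(z^-)^2-v_*(z),
\]
the following statements hold.
\begin{enumerate}[(i)]
\item $v_*>0$ exactly on $(-\infty,-\beta)$, and $D\ge0$. The functions $D-\frac14$ and $D'$ decay exponentially as $z\to-\infty$.
\item $0\le\nu\le\sqrt2\,1_{[-\beta,\infty)}$. For $a>0$, $p(-\beta-a)\le2a+1.6$ and $v_*(-\beta-a)\ge\sqrt2\,a$.
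\item $\ip p{P_\Delta v_*-\Delta-v_*}=\frac14\Delta(1-\Delta)$ for every $\Delta>0$.
\item Away from $\omega=0$, the Fourier transform of $v_*$ is a function with
\[
|\hat v_*(\omega)|^2=\frac{2}{\omega^4(1-\e^{-\omega^2/2})}.
\]
\end{enumerate}
\end{lemma}

\begin{remark}\label{nojensen}
A unit flux of Brownian paths absorbed at zero has density $2z^-$. By (i) and scaling, a regular grid of step $\Delta$ costs this flux $\Delta^2/4$ per gap. If every gap cost at least this much, Jensen's inequality would give our lower bound. But suppose that stopping is forbidden only during $(0,1)$. A path at $z<0$ at time $0$ pays $\chi(z):=\int_0^1\PP_z(Z_t>0)\,\diff t$ if it waits, and $\int2z^-\chi\,\diff z=\frac14$. It can instead stop at once, and $\int2z^-\min\{z^2,\chi\}\,\diff z<\frac14$. So an isolated gap is strictly cheaper than the same gap inside a regular grid.
\end{remark}

\subsection{Comparison with an arbitrary schedule}

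Let $\mathcal C$ be the set of non-increasing, locally Lipschitz functions $v$ such that $0\le v\le(z^-)^2$ and such that $v-v_*$ and its derivative decay exponentially at $-\infty$. It contains $v_*$. It is preserved by each $\B_\Delta$, by Lemma \ref{profile}(i) and because the second derivative of $(z^-)^2$ is at most $2$. For $v\in\mathcal C$ define
\[
\Phi(v):=\ip{p+\nu}{v-v_*}+\|v-v_*\|^2,
\]
and fix $\varepsilon_0:=1/2000$. The next inequality is the main step of the paper.

\begin{proposition}\label{onestep}
For all $v\in\mathcal C$ and $0<\Delta\le3$,
\begin{equation}\label{diss}
\Phi(\B_\Delta v)-\Phi(v)\le\frac{1-\Delta}4-\varepsilon_0(\Delta-1)^2-\frac14\,1_{\{\Delta=3\}}.
\end{equation}
\end{proposition}

The last term pays for one additional date, which lets us treat long gaps. We \emph{refine} a finite schedule by cutting pieces of length $3$ from each gap until what remains has length in $(0,3]$. Put $\psi(\Delta):=\min\{(\Delta-1)^2,|\Delta-1|\}$.

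\begin{proposition}\label{block}
Let $0=t_0<\dots<t_N=T$, with $T\ge1$. There is a function $d$ such that, for all $z$ and all stopping times $\tau$ with values in the refined schedule,
\begin{equation}\label{block1}
\E_z\biggl[(Z_\tau^-)^21_{\{\tau<T\}}+\int_0^\tau1_{\{Z_t>0\}}\diff t+D(Z_T)1_{\{\tau=T\}}\biggr]\ge D(z)-d(z).
\end{equation}
With universal constants, it satisfies $|d(z)|\le C\e^{-c|z|/\sqrt T}$ and
\begin{equation}\label{block2}
\int_\R2z^-d(z)\,\diff z\le\frac{N-T}4-\varepsilon_0\sum_{i=1}^N\psi(t_i-t_{i-1})+C.
\end{equation}
If all gaps equal one, then $d=0$, and equality holds in \eqref{block1} when $\tau$ is the first date at which $Z\ge-\beta$, or $T$ if there is none.
\end{proposition}

We now return to a single share with initial price $x<F$. Let $f_x$ be the possibly defective density of $H$, and put
\[
w_x(t):=\kappa(F-\Cs)\e^{-\delta t}f_x(t),\qquad\text{so that}\qquad\int_0^\infty w_x\,\diff t=\kappa V(x).
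\]
For a schedule $S$ and a compact interval $\mathcal I$, let $\mathcal G(S,\mathcal I)$ be the set of components of $\mathcal I\setminus S$, and put
\[
\Psi_\gamma(S,\mathcal I):=\frac1\gamma\sum_{I\in\mathcal G(S,\mathcal I)}\psi(\gamma|I|).
\]

\begin{proposition}\label{lower}
Let $x<F$ and $0<a<b$, and let $\ell$ be continuous and positive on $[a,b]$. Then
\begin{equation}\label{lower1}
\liminf_{\gamma\to\infty}\ \inf_S\biggl\{\gamma\bigl(V(x)-V_S(x)\bigr)+\frac1{4\gamma}\sum_{t\in S\cap[a,b]}w_x(t)\ell(t)^2\biggr\}\ge\frac12\int_a^bw_x\ell\,\diff t,
\end{equation}
where the infimum is over all schedules. If $\ell\equiv1$ and $\mathcal I\subset[a,b]$, the inequality remains true when $\varepsilon_0(\min_{\mathcal I}w_x)\Psi_\gamma(S,\mathcal I)$ is subtracted inside the braces.
\end{proposition}

\begin{proposition}\label{upper}
Let $x<F$, and let $\ell$ be a positive right-continuous step function on $[0,b)$. Put $t_0:=0$ and $t_{i+1}:=t_i+\ell(t_i)/\gamma$ as long as $t_i<b$. Let $S_\gamma$ be a schedule containing these dates, and put $R_\gamma:=F\sup_{t\ge b}\e^{-\delta t}(1-\e^{-\eta(t^+-t)})$. Then $\gamma(V(x)-V_{S_\gamma}(x)-R_\gamma)\le\eta F\max\ell$, and
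\[
\limsup_{\gamma\to\infty}\gamma\bigl(V(x)-V_{S_\gamma}(x)-R_\gamma\bigr)\le\frac14\int_0^bw_x\ell\,\diff t.
\]
\end{proposition}

\subsection{Optimal clocks}

Fix $0<x<F$ and $y>0$, which we omit from the notation, and define
\[
w(t):=\int_0^yw_{x\e^{-\lambda l}}(t)\,\diff l.
\]
This function is continuous on $[0,\infty)$, positive on $(0,\infty)$ and bounded by $C\e^{-\delta t}$. Its integral is $\kappa u_\infty$.

\begin{theorem}\label{main}
Let $0<x<F$ and $y>0$. Let $(\T_\gamma)$ be clocks, independent of $W$, such that
\begin{equation}\label{rate}
\limsup_{\gamma\to\infty}\gamma^{-1}\,\E\,\#(\T_\gamma\cap[a,b])\le b-a\qquad\text{for all }0<a<b.
\end{equation}
\begin{enumerate}[(i)]
\item We have
\[
\liminf_{\gamma\to\infty}\gamma\,(u_\infty-u_{\T_\gamma})\ge\frac\kappa4\,u_\infty,\qquad\text{that is,}\qquad\liminf_{\gamma\to\infty}\frac{u_\infty-u_{\T_\gamma}}{u_\infty-u_\gamma}\ge\frac12.
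\]
\item For $\T_\gamma=\{0,1/\gamma,2/\gamma,\dots\}$, we have $\gamma(u_\infty-u_{\T_\gamma})\to\frac\kappa4u_\infty$.
\item If $\gamma(u_\infty-u_{\T_\gamma})\to\frac\kappa4u_\infty$, then for every compact interval $\mathcal I\subset(0,\infty)$,
\[
\E\sum_{I\in\mathcal G(\T_\gamma,\mathcal I)}\Bigl||I|-\frac1\gamma\Bigr|\longrightarrow0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The infimum in \eqref{lower1} is upper semicontinuous in the initial price. It is also bounded below, uniformly for prices in $[x\e^{-\lambda y},x]$ and $\gamma\ge1$. This remains so with the term $\Psi_\gamma$, since $\psi(\Delta)\le\Delta+1$ and $\varepsilon_0<\frac14$. We take $S=\T_\gamma$, integrate over the prices $x\e^{-\lambda l}$ and take expectations. Lemma \ref{shares} and Fatou's lemma give, for any family of clocks,
\begin{equation}\label{integrated}
\liminf_{\gamma\to\infty}\biggl\{\gamma(u_\infty-u_{\T_\gamma})+\frac1{4\gamma}\,\E\sum_{t\in\T_\gamma\cap[a,b]}w(t)\ell(t)^2\biggr\}\ge\frac12\int_a^bw\ell\,\diff t.
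\end{equation}
When $\ell\equiv1$ we may subtract $c_{\mathcal I}\E\Psi_\gamma(\T_\gamma,\mathcal I)$ inside the braces, where $c_{\mathcal I}>0$ does not depend on $[a,b]\supset\mathcal I$. In that case \eqref{rate} shows that the second term has upper limit at most $\frac14\int_a^bw\,\diff t$. Letting $a\downarrow0$ and $b\uparrow\infty$, we obtain
\[
\liminf_{\gamma\to\infty}\bigl\{\gamma(u_\infty-u_{\T_\gamma})-c_{\mathcal I}\,\E\Psi_\gamma(\T_\gamma,\mathcal I)\bigr\}\ge\frac\kappa4\,u_\infty.
\]
With Proposition \ref{poisson}, this proves (i). Under the hypothesis of (iii) it gives $\E\Psi_\gamma\to0$. Now $|\Delta-1|\le\varepsilon+\psi(\Delta)/\varepsilon$ for $0<\varepsilon\le1$, and the expected number of gaps in $\mathcal I$ is $O(\gamma)$. Hence (iii) follows.

For the schedules of Proposition \ref{upper}, Lemma \ref{shares} and the reverse Fatou lemma give
\begin{equation}\label{integrated2}
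\limsup_{\gamma\to\infty}\gamma(u_\infty-u_{S_\gamma})\le\frac14\int_0^bw\ell\,\diff t+y\limsup_{\gamma\to\infty}\gamma R_\gamma.
\end{equation}
For the grid, $\ell\equiv1$ and $\gamma R_\gamma\le\eta F\e^{-\delta b}$. Letting $b\to\infty$ and using (i) proves (ii).
\end{proof}

\begin{theorem}\label{budget}
Let $0<x<F$ and $y>0$. Then
\[
\lim_{N\to\infty}N\inf_{\T}\,(u_\infty-u_\T)=\frac14\biggl(\int_0^\infty\sqrt{w(t)}\,\diff t\biggr)^2,
\]
where the infimum is over all clocks independent of $W$ with $\E\,\#\T\le N$. The limit is the same if only schedules with at most $N$ dates are allowed.
\end{theorem}

\begin{proof}
Put $M:=\int_a^b\sqrt w\,\diff t$ and apply \eqref{integrated} with $\gamma=N$ and $\ell=M/\sqrt w$. The second term in the braces is at most $M^2/4$, and the right-hand side is $M^2/2$. Letting $a\downarrow0$ and $b\uparrow\infty$ gives the lower bound.

Conversely, fix $0<\varepsilon<\frac12$ and $b>0$. Take a positive step function $\bar w\ge w$ uniformly close to $w$ on $[0,b)$. A multiple $\ell$ of $\bar w^{-1/2}$ then satisfies
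\[
\int_0^b\frac{\diff t}\ell=1-2\varepsilon,\qquad\int_0^bw\ell\,\diff t\le\frac1{1-2\varepsilon}\biggl(\int_0^\infty\sqrt w\,\diff t\biggr)^2+\varepsilon.
\]
With $\gamma=N$, Proposition \ref{upper} uses $(1-2\varepsilon)N+O(1)$ dates. Add the $N':=\lceil\varepsilon N\rceil$ dates $b-\eta^{-1}\ln(1-i/N')$, $0\le i<N'$. For large $N$ there are at most $N$ dates in total. For $t\ge b$, since $\delta\ge\eta$,
\[
\e^{-\delta t}\bigl(1-\e^{-\eta(t^+-t)}\bigr)\le\e^{-\delta b}\bigl(\e^{-\eta(t-b)}-\e^{-\eta(t^+-b)}\bigr)\le\e^{-\delta b}/N'.
\]
Thus $NR_N\le F\e^{-\delta b}/\varepsilon$. Apply \eqref{integrated2}, and let first $b\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{remark}
Omitting the integration over shares, both theorems hold with $V$, $\E V_\T$ and $w_x$ in place of $u_\infty$, $u_\T$ and $w$. They then give the sharp rate at which a Bermudan call, with exercise dates chosen independently of the price, can approximate the perpetual American call for $x<F$. Independence cannot be dropped, since the single date $H$ loses nothing. All these results are asymptotic: we do not prove that the grid is optimal for a fixed $\gamma$.
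\end{remark}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the technical results}

\begin{proof}[Proof of Lemma \ref{profile}]
Let $\Lambda,\Lambda_1,\Lambda_2,\dots$ be independent ladder heights of the standard Gaussian random walk, and let $U(a):=\sum_{k\ge0}\PP(\Lambda_1+\dots+\Lambda_k\le a)$. Thus $U(0)=1$, and $U=0$ on $(-\infty,0)$. We use the following known facts.
\begin{enumerate}[(a)]
\item $|1-\E\e^{i\omega\Lambda}|^2=1-\e^{-\omega^2/2}$ and $\E\Lambda=1/\sqrt2$; see \cite[Chapters XII and XVIII]{Fe}.
\item $P_1U=U$ on $[0,\infty)$; see \cite{BD}.
\item $\E\Lambda^2/(2\E\Lambda)=\beta$; see \cite{Ch,CP}.
\item $U(a)=\sqrt2(a+\beta)+O(\e^{-ca})$ as $a\to\infty$. This is the renewal theorem of \cite{St}, which applies because $\Lambda$ has a density and exponential moments.
\end{enumerate}
Define $p(z):=\sqrt2\,U(-\beta-z)$ and $v_*(z):=\int_z^\infty p$. By (d), up to exponentially small errors at $-\infty$, we have $p(z)=-2z$ and $v_*(z)=z^2-c_*$ for some constant $c_*$. By (b), $P_1v_*-v_*$ is constant on $(-\infty,-\beta]$, and its limit at $-\infty$ is $1$. Since $P_1v_*$ is decreasing, it follows that $\B_1v_*=v_*$.

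Next, $\nu=P_1p-p$ vanishes on $(-\infty,-\beta)$, and on $(-\beta,\infty)$ it lies between $0$ and $P_1p(-\beta)=\sqrt2$. By Wald's identity, $U(a)\E\Lambda-a$ is the mean overshoot of the walk over $a$. The normal law has decreasing mean residual life, so this is at most $\sqrt{2/\pi}<0.8$. Together with $U(a)\ge1$, this proves (ii). The measure $v_*''/\sqrt2$ is a reflected translate of the renewal measure, so (iv) follows from the renewal equation and (a).

For $h\in\R$ and $R>0$, integration by parts gives
\begin{multline*}
\int_{-R}^\infty p(z)\bigl[v_*(z+h)+v_*(z-h)-2v_*(z)-2h^2\bigr]\diff z\\
=v_*(-R)\bigl[v_*(h-R)-v_*(-R)-2h^2\bigr]+\int_{-R}^{h-R}p(z)v_*(z-h)\,\diff z.
\end{multline*}
Inserting the asymptotics of $p$ and $v_*$, we see that the right-hand side tends to $2c_*h^2-h^4/6$ as $R\to\infty$. The integrand on the left is bounded by $C(1+|z|)\e^{c|h|-c|z|}$, so we may average over a centred normal $h$ of variance $\Delta$. This yields
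\[
\ip p{P_\Delta v_*-\Delta-v_*}=c_*\Delta-\Delta^2/4.
\]
For $\Delta=1$ the left-hand side is $-\ip p{r_*}=0$. Hence $c_*=\frac14$, and (iii) holds.

It remains to show that $D\ge0$. We have $D\ge0$ on $[-\beta,\infty)$ and $D(-\infty)=\frac14$. A negative infimum would therefore be attained at some $z<-\beta$. At such a point $D(z)\ge P_1D(z)>\inf D$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{onestep}]
\emph{Reduction to a quadratic form.} Put
\[
\tilde v:=\B_\Delta v,\qquad r:=\tilde v-(P_\Delta v-\Delta),\qquad d:=v-v_*,\qquad\tilde d:=\tilde v-v_*,
\]
\[
K:=(P_\Delta v_*-v_*)-\Delta(P_1v_*-v_*),\qquad f:=P_\Delta d+K.
\]
Then $0\le r\le\Delta$ and $\tilde d=f+r-\Delta r_*$. The functions $d,\tilde d,K,f$, their derivatives, and $\nu$ decay exponentially at both ends of the line. Moreover,
\[
\tilde vr=\tilde v'r=0,\qquad v_*r_*=pr_*=v_*\nu=0\qquad\text{almost everywhere.}
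\]
We have $P_\Delta p-p=\Delta\nu-K'$, and $\ip pK=\frac14\Delta(1-\Delta)$ by Lemma \ref{profile}(iii). Therefore
\begin{equation}\label{A1}
\ip{p+\nu}{\tilde d-d}=\tfrac14\Delta(1-\Delta)+\ip pr+\ip\nu{\tilde d}-(1-\Delta)\ip\nu d-\ip{K'}d.
\end{equation}
Since $\ip{\tilde d}{r-\Delta r_*}=-\ip{v_*}r-\Delta\ip{\tilde v}{r_*}\le-\ip{v_*}r$, we also have
\begin{equation}\label{A2}
\|\tilde d\|^2-\|d\|^2\le2\ip{\tilde d}f-\|\tilde d\|^2-\|d\|^2-2\ip{v_*}r.
\end{equation}
Finally, $\ip{\tilde d'}{r-\Delta r_*}=\ip{\tilde d'}{\tilde d-f}$. Integrating by parts on both sides gives
\begin{equation}\label{A3}
0=\ip{\tilde d}{f'}-\ip pr-\Delta\ip\nu{\tilde d}.
\end{equation}
Let $\theta:=\min\{1,2\Delta\}$ and $\alpha:=\min\{\Delta,1-\Delta\}$. We add \eqref{A1}, \eqref{A2}, $\theta$ times \eqref{A3}, and the inequality $0\le(1-\Delta-\alpha)\ip\nu d$, which holds because $\ip\nu d=\ip\nu v$. The result is
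\[
\Phi(\tilde v)-\Phi(v)\le\tfrac14\Delta(1-\Delta)+\mathcal Q+\mathcal R,
\]
where
\begin{align*}
\mathcal Q&:=\ip{\tilde d}{2f+\theta f'+\alpha\nu}-\ip d{K'+\alpha\nu}-\|d\|^2-\|\tilde d\|^2,\\
\mathcal R&:=\ip{(1-\theta)p-2v_*}r+(1-\theta\Delta-\alpha)\ip\nu{\tilde v}.
\end{align*}
Since $\Delta(1-\Delta)+(\Delta-1)^2=1-\Delta$, it is enough to prove that
\begin{equation}\label{goal}
\mathcal Q+\mathcal R\le0.2495\,(\Delta-1)^2-\tfrac14\,1_{\{\Delta=3\}}.
\end{equation}

\emph{The remainder.} If $\Delta\ge\frac12$, then $\mathcal R\le0$. If $\Delta<\frac12$, put $k:=1-2\Delta$, so that $\mathcal R=\ip{kp-2v_*}r+k(1+\Delta)\ip\nu{\tilde v}$. We claim that
\begin{equation}\label{rem}
\mathcal R\le0.1\,k(1+\Delta)=0.15k-0.05k^2.
\end{equation}
Since $P_\Delta v-\Delta$ is non-increasing, either $r=0$ on $(-\infty,-\beta]$ or $\tilde v=0$ on $[-\beta,\infty)$. In the first case, \eqref{rem} follows from $\ip\nu{\tilde v}\le\sqrt2\beta^3/3<0.1$. In the second case, Lemma \ref{profile}(ii) gives
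\[
\mathcal R\le\Delta\int_0^\infty\max\{1.6k-(2\sqrt2-2k)a,0\}\,\diff a\le\frac{1.28\,\Delta k^2}{0.8+4\Delta}.
\]
This is at most $0.1k(1+\Delta)$, because $29.6\Delta^2-8\Delta+0.8>0$.

\emph{Fourier analysis of $\mathcal Q$.} For a frequency $\omega\ne0$, put
\[
s:=\omega^2/2,\quad\rho:=\e^{-s},\quad q:=\rho^\Delta,\quad A:=\Delta(1-\rho)-(1-q),\quad B:=\alpha(1-\rho).
\]
Then $\hat K=A\hat v_*$ and $\alpha\hat\nu=i\omega B\hat v_*$. Write the transforms of $d$ and $\tilde d$ as $Y_0\hat v_*$ and $Y_1\hat v_*$. By Plancherel's formula, $\mathcal Q$ is the integral against $|\hat v_*|^2\diff\omega/(2\pi)$ of
\[
2\operatorname{Re}\bigl(\overline{Y_1}c_2Y_0+\overline{Y_1}c_1+\overline{Y_0}c_0\bigr)-|Y_0|^2-|Y_1|^2,
\]
where $c_2=q(1+\frac{i\theta\omega}2)$, $c_1=A+\frac{i\omega}2(\theta A+B)$ and $c_0=-\frac{i\omega}2(A+B)$. Since $\theta^2/2\le\Delta$,
\begin{equation}\label{den}
\mathcal D:=1-|c_2|^2=1-q^2(1+\theta^2s/2)\ge1-q>0.
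\end{equation}
Completing squares, the maximum over $Y_0,Y_1\in\mathbb C$ is $\mathcal N/\mathcal D\ge0$, where
\begin{equation}\label{num}
\begin{split}
\mathcal N&:=|c_0|^2+|c_1|^2+2\operatorname{Re}(c_0\overline{c_1}c_2)\\
&=A^2+\frac s2\bigl[(\theta A+B)^2+(A+B)^2-2qB(A+B)\bigr].
\end{split}
\end{equation}
Write $\J[\,\cdot\,]:=\frac1{2\pi}\int_\R\cdot\;\diff\omega$. Lemma \ref{profile}(iv) now gives a bound that does not involve $v$:
\begin{equation}\label{Qbound}
\mathcal Q\le\J\biggl[\frac{\mathcal N}{2s^2(1-\rho)\mathcal D}\biggr].
\end{equation}
For $\Delta=1$ we have $\mathcal N=0$, and \eqref{goal} holds. For $\Delta\ne1$ define
\[
\phi:=\frac{\rho-q}{\Delta-1},\qquad G:=\frac A{\Delta-1}=1-\rho-\phi,\qquad g:=\frac G{(1-\rho)(1-q)}.
\]
Here $\phi$ is the mean of $s\e^{-ts}$ over $t$ between $1$ and $\Delta$. Also, $g$ is the difference quotient of $t\mapsto t/(1-\e^{-t})$ between $s$ and $\Delta s$. This function has derivative in $[\frac12,1]$ on $(0,\infty)$, so
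\begin{equation}\label{gbound}
\tfrac12\le g\le1,\qquad\text{and moreover}\qquad\phi-q(1-\rho)=(1-\rho)(1-q)(1-g).
\end{equation}
Put $\kappa_0:=(2\pi)^{-1/2}$. Integrating $\J[\rho^a]=\kappa_0a^{-1/2}$ with respect to $a$ shows that
\begin{equation}\label{moments}
\J\Bigl[s^{-1}\sum_jb_j\rho^{a_j}\Bigr]=-2\kappa_0\sum_jb_ja_j^{1/2},\qquad
\J\Bigl[s^{-2}\sum_jb_j\rho^{a_j}\Bigr]=\frac43\kappa_0\sum_jb_ja_j^{3/2}.
\end{equation}
Here $a_j\ge0$ and $\sum b_j=0$, and the second formula also requires $\sum b_ja_j=0$. In particular, with $t:=\sqrt\Delta$,
\begin{equation}\label{three}
\J[\phi/s]=\frac{2\kappa_0}{1+t},\qquad\J[G/s]=\frac{2\kappa_0t}{1+t},\qquad\J[G/s^2]=\frac{4\kappa_0t^2}{3(1+t)}.
\end{equation}

\emph{The range $0<\Delta<\frac12$.} Here $\theta=2\Delta$, $A=-(1-\Delta)G$ and $B=\Delta(G+\phi)$. Substituting in \eqref{num},
\[
\frac{\mathcal N}{(1-\rho)(1-q)}=(1-\Delta)^2Gg+\frac s2\,(c_GG+c_\phi\phi),
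\]
where, by \eqref{gbound},
\begin{align*}
c_G&=(1-\Delta)(1-\Delta-4\Delta^3)g-2\Delta k\le k^2(1+\Delta^2),\\
c_\phi&=2\Delta^2\bigl(1-2(1-\Delta)g\bigr)\le2\Delta^3.
\end{align*}
From \eqref{den}, \eqref{Qbound} and \eqref{three},
\[
\mathcal Q\le\kappa_0\biggl[\frac23t^2(1-t)^2(1+t)+\frac{t(1+\Delta^2)}{2(1+t)}\,k^2+\frac{t^4}{2(1+t)}(1-k)\biggr].
\]
Since $t(1-t)\le\frac14$, $t\le1/\sqrt2$ and $\kappa_0<0.4$, this is at most $0.4[0.072+0.26k^2+0.074(1-k)]$. Adding \eqref{rem},
\[
\mathcal Q+\mathcal R\le0.0584+0.1204k+0.054k^2\le\frac{(1+k)^2}{16}-0.004=\frac{(\Delta-1)^2}4-0.004,
\]
which implies \eqref{goal}.

\emph{The range $\frac12\le\Delta\le\frac65$.} From now on $\theta=1$, $\mathcal R\le0$ and $A+B=-(\Delta-1)\phi$. Hence
\begin{equation}\label{num2}
\mathcal N=(\Delta-1)^2\bigl[G^2+s\phi\bigl(\phi-q(1-\rho)\bigr)\bigr].
\end{equation}
By \eqref{den}, \eqref{gbound} and \eqref{three},
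\[
\frac{\mathcal Q}{(\Delta-1)^2}\le\J\biggl[\frac{Gg}{2s^2}+\frac{\phi(1-g)}{2s}\biggr]\le\kappa_0\,\frac{\frac23t^2+\frac12}{1+t}.
\]
The right-hand side increases on this range and is less than $0.2476$ at $\Delta=\frac65$.

\emph{The range $\frac65\le\Delta\le3$.} Using $1-\rho=G+\phi$, the bracket in \eqref{num2} equals
\[
\Bigl(G^2+\frac s2\phi^2\Bigr)\mathcal D+q^2\Bigl(G-\frac s2\phi\Bigr)^2+\frac s2\bigl(\phi-q(1-\rho)\bigr)^2.
\]
Thus $\mathcal Q\le(\Delta-1)^2(J_1+J_2+J_3+J_4)$, where
\begin{align*}
J_1&:=\J\biggl[\frac{G^2}{2s^2(1-\rho)}\biggr],&J_2&:=\J\biggl[\frac{\phi^2}{4s(1-\rho)}\biggr],\\
J_3&:=\J\biggl[\frac{q^2(G-s\phi/2)^2}{2s^2(1-\rho)\mathcal D}\biggr],&J_4&:=\J\biggl[\frac{(\phi-q(1-\rho))^2}{4s(1-\rho)\mathcal D}\biggr].
\end{align*}
As $\Delta$ increases, $\phi$ decreases, so $G$ and $J_1$ increase. At $\Delta=2$ we have $G=(1-\rho)^2$. At $\Delta=3$ we have $G=\frac12(1-\rho)^2(2+\rho)$ and $\phi=\frac12\rho(1-\rho^2)$. By \eqref{moments},
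\begin{align*}
J_1(2)&=\tfrac23\kappa_0(6\sqrt2-3\sqrt3-3)<0.0770,\\
J_1(3)&=\tfrac16\kappa_0(2\sqrt2+15\sqrt3-5\sqrt5-16)<0.10831.
\end{align*}
Since $\phi\le s\rho$ and $1-\rho\ge s\rho^{1/2}$, we have $J_2\le\frac14\J[\rho^{3/2}]<0.0815$. By \eqref{den} and \eqref{gbound},
\[
J_4\le\frac18\J\biggl[\frac{\phi-q(1-\rho)}s\biggr]=\frac{\kappa_0}4\biggl(\frac1{1+\sqrt\Delta}-\frac1{\sqrt\Delta+\sqrt{\Delta+1}}\biggr)\le\frac{\kappa_0}4\Bigl(\sqrt3-\frac32\Bigr)<0.0232.
\]
To bound $J_3$, note that $G-s\phi/2$ increases with $\Delta$. As $\Delta\downarrow1$ it tends to $1-\rho(1+s+s^2/2)\ge0$. At $\Delta=3$ it is at most $(1-\rho)^2$, because $s(1+\rho)/2\ge1-\rho$. With $j:=2\Delta-\frac12\ge1$, the inequality $\sinh(js/2)\ge j\sinh(s/2)$ gives
\[
\mathcal D\ge1-\rho^j\ge j\rho^{(j-1)/2}(1-\rho).
\]
Consequently, with $a:=\Delta+\frac34$,
\[
J_3\le\frac{\J[\rho^a(1-\rho)^2/s^2]}{4\Delta-1}=\frac{4\kappa_0}{3(4\Delta-1)}\bigl[a^{3/2}-2(a+1)^{3/2}+(a+2)^{3/2}\bigr].
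\]
This bound decreases with $\Delta$. At $\Delta=\frac65$, $2$ and $3$ it is less than $0.0616$, $0.0296$ and $0.01669$, respectively. Therefore
\[
J_1+J_2+J_3+J_4\le
\begin{cases}
0.0770+0.0815+0.0616+0.0232=0.2433,&\frac65\le\Delta\le2,\\
0.1084+0.0815+0.0296+0.0232=0.2427,&2\le\Delta\le3.
\end{cases}
\]
This proves \eqref{goal} for $\Delta<3$.

\emph{The value $\Delta=3$.} In this case,
\[
J_2=\J\biggl[\frac{\rho^2+\rho^3-\rho^4-\rho^5}{16s}\biggr]=\frac{\kappa_0}8(2+\sqrt5-\sqrt2-\sqrt3)<0.05435.
\]
Also $\phi-q(1-\rho)=\frac12\rho(1-\rho)^2(1+2\rho)$, $\mathcal D\ge1-\rho^3$ and $(1+2\rho)^2\le3(1+\rho+\rho^2)$. Hence
\[
J_4\le\frac3{16}\J\biggl[\frac{\rho^2(1-\rho)^2}s\biggr]=\frac{3\kappa_0}8(2\sqrt3-\sqrt2-2)<0.00747.
\]
It follows that $\mathcal Q\le4(0.10831+0.05435+0.01669+0.00747)<0.748=4\cdot0.2495-\frac14$, which is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{block}]
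Let $0=s_0<\dots<s_M=T$ be the refined schedule. Put $v_M:=v_*$ and $v_j:=\B_{s_{j+1}-s_j}v_{j+1}$, and let $d:=v_0-v_*$. By dynamic programming,
\[
v_0(z)=\sup_\tau\E_z\bigl[v_*(Z_T)1_{\{\tau=T\}}-\tau\bigr].
\]
By It\^o's formula for $(z^-)^2$, the left-hand side of \eqref{block1} equals $(z^-)^2-\E_z[v_*(Z_T)1_{\{\tau=T\}}-\tau]$. This proves \eqref{block1} and the statement about unit gaps.

In \eqref{block1}, consider the rule that stops at the first date at or after the entrance of $Z$ into $[0,\infty)$, or at $T$ if there is none. Its cost is at most $6+\sup D$, since the gaps are at most $3$. The same argument applies from each $s_j$. Hence $0\le(z^-)^2-v_j\le C$ for all $j$. In particular $|d|\le C$, and all the $v_j$ are positive on $(-\infty,-C_1]$ for a universal $C_1$.

For $s_j\le t<s_{j+1}$ put $v(t,\cdot):=P_{s_{j+1}-t}v_{j+1}-(s_{j+1}-t)$. On $\{z\le-C_1\}$ the maximum in $\B_\Delta$ is inactive. There, $v(t,z)-z^2+\frac14$ is a uniformly bounded solution of the backward heat equation, with terminal value $O(\e^{-c|z|})$. Start $Z$ at $z\le-2C_1$ and stop it on reaching $z/2$ or at time $T$. This gives
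\[
|d(z)|\le C\e^{-z^2/(8T)}+C\e^{-c|z|}.
\]
Since $d$ is bounded and vanishes on $[0,\infty)$, and $T\ge1$, we obtain $|d(z)|\le C\e^{-c|z|/\sqrt T}$ for all $z$.

Finally, consider an original gap $\Delta=3m+\Delta'$, with $m\ge0$ an integer and $0<\Delta'\le3$. Across it, \eqref{diss} shows that $\Phi$ increases by at most
\[
-\frac{3m}4+\frac{1-\Delta'}4-\varepsilon_0\bigl(4m+(\Delta'-1)^2\bigr)\le\frac{1-\Delta}4-\varepsilon_0\psi(\Delta).
\]
We sum over the gaps and use $\Phi(v_*)=0$ and $\ip{p+\nu}d\le\Phi(v_0)$. Since $p+\nu-2z^-$ is integrable and $|d|\le C$, this gives \eqref{block2}.
\end{proof}

The last two proofs rest on a decomposition of the loss over time. Fix $x<F$. For every stopping time $\tau$, It\^o's formula gives
\begin{equation}\label{loss}
\begin{split}
V(x)-\E\bigl[\e^{-\delta\tau}(X_\tau-\Cs)\bigr]&=\E\bigl[\e^{-\delta\tau}\bigl(V(X_\tau)-X_\tau+\Cs\bigr)\bigr]\\
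&\quad+\E\int_0^\tau\e^{-\delta t}(\eta X_t-\delta\Cs)1_{\{X_t>F\}}\diff t.
\end{split}
\end{equation}
Both integrands on the right are non-negative. Put $Z_t:=\sigma^{-1}\ln(X_t/F)$, and let $\PP^0$ be the locally equivalent law under which $Z$ is a standard Brownian motion. By Girsanov's theorem, the part of \eqref{loss} incurred during a bounded interval $[s,s')$ is
\begin{equation}\label{weighted}
L(s,s'):=\E^0\biggl[\Pi(\tau,Z_\tau)(Z_\tau^-)^21_{\{s\le\tau<s'\}}+\int_s^{s'}\Pi(t,Z_t)1_{\{Z_t>0,\,t<\tau\}}\diff t\biggr].
\end{equation}
Here, with $\vartheta:=\mu/\sigma-\sigma/2$,
\[
\Pi(t,z):=\e^{-\delta t+\vartheta(z-Z_0)-\vartheta^2t/2}\times
\begin{cases}
\bigl(V(F\e^{\sigma z})-F\e^{\sigma z}+\Cs\bigr)/z^2,&z<0,\\
\eta F\e^{\sigma z}-\delta\Cs,&z\ge0.
\end{cases}
\]
Both branches tend to $\kappa(F-\Cs)$ as $z\to0$, so $\Pi$ is continuous and positive. If $f^0$ is the density of $H$ under $\PP^0$, then $\Pi(t,0)f^0(t)=w_x(t)$. Let $L^0(s,s')$ denote \eqref{weighted} with $\Pi$ replaced by $1$.

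Now let the schedule and $\tau$ depend on $\gamma$. Suppose that $0$ is a date and that, on the bounded time range considered,
\begin{equation}\label{regular}
\begin{gathered}
\text{the gaps are at most $C/\gamma$, and at each date the rule $\tau$}\\
\text{stops if $Z\ge0$ and continues if $Z<-C\gamma^{-1/2}$.}
\end{gathered}
\end{equation}
This has two consequences as $\gamma\to\infty$. First, if $s_\gamma\to s$, then
\begin{equation}\label{conv}
1_{\{\tau\ge s_\gamma\}}\to1_{\{H>s\}}\qquad\PP^0\text{-almost surely}.
\end{equation}
Indeed, on $\{H>s\}$ the path stays away from zero until after $s$, and on $\{H<s\}$ it is positive on some interval before $s$.

Second, $\PP^0(Z_t>\varepsilon,\,\tau>t)\le\e^{-c\varepsilon^2\gamma}$, because on this event $Z$ was negative at the preceding date. Also $\Pi(t,z)\le C\e^{C|z|}$ and $Z_\tau^-\le C\gamma^{-1/2}$. So for each $\varepsilon>0$ the region $|Z|>\varepsilon$ contributes $o(1/\gamma)$ to both $L$ and $L^0$. Therefore
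\begin{equation}\label{freeze}
\Bigl(\min_{[s,s']}\Pi(\cdot,0)-o(1)\Bigr)L^0-o(\gamma^{-1})\le L\le\Bigl(\max_{[s,s']}\Pi(\cdot,0)+o(1)\Bigr)L^0+o(\gamma^{-1}).
\end{equation}

\begin{proof}[Proof of Proposition \ref{lower}]
It suffices to consider an arbitrary sequence of schedules $S_\gamma$. We may assume that $\#(S_\gamma\cap[a,b])=O(\gamma)$. Indeed, if this number divided by $\gamma$ tends to infinity along a subsequence, then so does the expression in braces, with or without $\Psi_\gamma$.

Fix a partition $a=a_0<\dots<a_J=b$, containing the endpoints of $\mathcal I$ in the case $\ell\equiv1$. Put $m_j:=a_{j+1}-a_j$, $\ell_j:=\ell(a_j)$ and $h_j:=\ell_j/\gamma$. Let $\mathcal G_j:=\mathcal G(S_\gamma,[a_j,a_{j+1}])$ and $N_j:=\#\mathcal G_j$. We enlarge $S_\gamma$ by adding the points $a_j$, refining the $j$th block in the time unit $h_j$, and adding the multiples of $1/\gamma$ outside $[a,b]$. This can only reduce the loss.

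Let $\tau$ be the optimal rule for the enlarged schedule, whose gaps are $O(1/\gamma)$. It stops at any date at which $X\ge F$. By \eqref{delay}, it stops only where $V(X)-X+\Cs\le C/\gamma$, and this forces $Z\ge-C\gamma^{-1/2}$ for large $\gamma$. Thus \eqref{regular} holds.

Let $d_j$ be the function of Proposition \ref{block} for the $j$th block, rescaled to have length $m_j/h_j$. We apply \eqref{block1} conditionally at time $a_j$ to $\tau\wedge a_{j+1}$. By Brownian scaling,
\begin{equation}\label{scaled}
\gamma L^0(a_j,a_{j+1})\ge\ell_j\,\E^0\biggl[(D-d_j)\biggl(\frac{Z_{a_j}}{\sqrt{h_j}}\biggr)1_{\{\tau\ge a_j\}}-D\biggl(\frac{Z_{a_{j+1}}}{\sqrt{h_j}}\biggr)1_{\{\tau\ge a_{j+1}\}}\biggr].
\end{equation}
The function $D$ is bounded and $D(-\infty)=\frac14$. By \eqref{conv}, the expectation of the two terms containing $D$ tends to
\[
\tfrac14\PP^0(a_j<H\le a_{j+1})=\tfrac14f^0(a_j)m_j+O(m_j^2).
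\]
The functions $d_j$ are uniformly bounded, so in the remaining term we may replace $\{\tau\ge a_j\}$ by $\{H>a_j\}$ at a cost of $o(1)$. By the reflection principle, the density of $Z_t$ on $\{H>t\}$ is $2f^0(t)z^-+O(z^2)$, uniformly for $t\in[a,b]$. Since $|d_j(z/\sqrt{h_j})|\le C\e^{-c|z|/\sqrt{m_j}}$, we get
\[
\E^0\bigl[d_j(Z_{a_j}/\sqrt{h_j});H>a_j\bigr]=f^0(a_j)\,h_j\int_\R2z^-d_j(z)\,\diff z+O(m_j^{3/2}).
\]
Inserting \eqref{block2}, we obtain
\[
\gamma L^0(a_j,a_{j+1})\ge f^0(a_j)\biggl[\frac{\ell_jm_j}2-\frac{\ell_j^2N_j}{4\gamma}+\frac{\varepsilon_0\ell_j^2}\gamma\sum_{I\in\mathcal G_j}\psi\Bigl(\frac{\gamma|I|}{\ell_j}\Bigr)\biggr]-Cm_j^{3/2}-o(1),
\]
with $C$ independent of the partition.

We now use \eqref{freeze} and sum over $j$, recalling that $\sum_jL(a_j,a_{j+1})\le V(x)-V_{S_\gamma}(x)$. The absolute values of the brackets have a sum whose upper limit is bounded independently of the partition. Also $|\psi(\Delta)-\Delta|\le2$, so cutting the gaps at the finitely many points $a_j$ changes $\Psi_\gamma$ by $O(1/\gamma)$. Let $\gamma\to\infty$, and then let $\max_jm_j\to0$. Since $\Pi(\cdot,0)f^0=w_x$ and all these functions are uniformly continuous on $[a,b]$, both assertions follow.
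\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
The uniform bound follows from \eqref{delay}. Let $b_\gamma$ be the first $t_i\ge b$. Consider the rule $\tau$ that stops at the first $t_i<b_\gamma$ with $Z_{t_i}\ge-\beta\sqrt{t_{i+1}-t_i}$ and, if there is none, follows the delay rule started afresh at $b_\gamma$. By the Markov property and \eqref{delay}, the part of \eqref{loss} incurred from $b_\gamma$ on is at most $R_\gamma$. Before $b_\gamma$, condition \eqref{regular} holds.

Take a partition $(a_j)$ of $[0,b]$ containing the jumps of $\ell$, and let $a_j^\gamma$ be the first $t_i\ge a_j$. Between $a_j^\gamma$ and $a_{j+1}^\gamma$ all gaps equal $\ell(a_j)/\gamma$. By the last statement of Proposition \ref{block}, \eqref{scaled} holds for this block with equality and with $d_j=0$. Hence, by \eqref{conv},
\[
\gamma L^0(a_j^\gamma,a_{j+1}^\gamma)\to\frac{\ell(a_j)}4\int_{a_j}^{a_{j+1}}f^0\,\diff t.
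\]
Applying \eqref{freeze}, summing over $j$ and refining the partition completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} F. M. Baldursson and I. Karatzas, Irreversible investment and industry equilibrium, \emph{Finance Stoch.} 1 (1997), 69--89.

\bibitem{BD} J. Bertoin and R. A. Doney, On conditioning a random walk to stay nonnegative, \emph{Ann. Probab.} 22 (1994), 2152--2167.

\bibitem{CDGP} G. Carinci, A. De Masi, C. Giardin\`a and E. Presutti, \emph{Free Boundary Problems in PDEs and Particle Systems}, Springer, 2016.

\bibitem{CP} J. T. Chang and Y. Peres, Ladder heights, Gaussian random walks and the Riemann zeta function, \emph{Ann. Probab.} 25 (1997), 787--802.

\bibitem{Ch} H. Chernoff, Sequential tests for the mean of a normal distribution IV (discrete case), \emph{Ann. Math. Statist.} 36 (1965), 55--68.

\bibitem{DW02} P. Dupuis and H. Wang, Optimal stopping with random intervention times, \emph{Adv. in Appl. Probab.} 34 (2002), 141--157.

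\bibitem{DW05} P. Dupuis and H. Wang, On the convergence from discrete to continuous time in an optimal stopping problem, \emph{Ann. Appl. Probab.} 15 (2005), 1339--1366.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{Fu} M. Fukasawa, Asymptotically efficient discrete hedging, in \emph{Stochastic Analysis with Financial Applications}, Birkh\"auser, 2011, 331--346.

\bibitem{GZ} X. Guo and M. Zervos, Optimal execution with multiplicative price impact, \emph{SIAM J. Financial Math.} 6 (2015), 281--306.

\bibitem{HMP} D. Hern\'andez-Hern\'andez, H. A. Moreno-Franco and J.-L. P\'erez, Periodic strategies in optimal execution with multiplicative price impact, arXiv preprint (2017); \emph{Math. Finance} 29 (2019). Numbering refers to the preprint.

\bibitem{Ho} S. Howison, A matched asymptotic expansions approach to continuity corrections for discretely sampled options. Part 2: Bermudan options, \emph{Appl. Math. Finance} 14 (2007), 91--104.

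\bibitem{LYA} T. L. Lai, Y.-C. Yao and F. AitSahlia, Corrected random walk approximations to free boundary problems in optimal stopping, \emph{Adv. in Appl. Probab.} 39 (2007), 753--775.

\bibitem{LR} R.-J. Lange and D. Ralph, Poisson optimal stopping and its high-intensity limit, arXiv:2612.14872 (2026).

\bibitem{MR} J.-L. Menaldi and M. Robin, On some optimal stopping problems with constraint, \emph{SIAM J. Control Optim.} 54 (2016), 2650--2671.

\bibitem{RT} M. Rosenbaum and P. Tankov, Asymptotically optimal discretization of hedging strategies with jumps, \emph{Ann. Appl. Probab.} 24 (2014), 1002--1048.

\bibitem{ST} H. Saarinen and T. Taipale, Erlangization of exercise opportunities in optimal stopping, arXiv:2612.16690 (2026).

\bibitem{St} C. Stone, On moment generating functions and renewal theory, \emph{Ann. Math. Statist.} 36 (1965), 1298--1301.

\bibitem{Wi} J. C. Willems, Dissipative dynamical systems. Part I: General theory, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--351.

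\end{thebibliography}

\end{document}
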